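# One switched linear system realizes all $k$-objective optimal control Pareto fronts, up to monotone changes of the objectives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine which sets occur as Pareto fronts of finite horizon optimal control problems with Bolza and maximum running costs, when each objective is considered up to an increasing homeomorphism of the real line. Under the usual Lipschitz and growth assumptions, the attainable cost vectors form a bounded Suslin set. We prove that there is no other restriction on the fronts, even for linear data. For each number $k\ge2$ of objectives we construct a single switched linear system, with finitely many nilpotent rational matrices and linear objectives. Given any nonempty bounded Suslin set $Z\subset\mathbb R^k$, there is an initial state for which, after one increasing homeomorphism of each objective, the Pareto front and the weak Pareto front are those of $Z$, and the Pareto front of the convexified problem is that of $\overline Z$. Hence bi-objective Pareto fronts are, up to homeomorphism, exactly the Suslin subsets of the line, and every nonempty compact subset of $\mathbb R^{k-1}$ is homeomorphic to a convexified front. The system has very large dimension, and the initial states are specially chosen.

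**KEYWORDS**

Multi-objective optimal control; Pareto front; Switched linear system; Relaxation; Universality.

## 1 Introduction

A control problem with several criteria assigns a vector of costs to each control. Its Pareto front consists of the attainable vectors that cannot be improved in one component without a loss in another. The model case studied by Chorobura and Zidani [5] pairs a Bolza cost with a maximum running cost:

$$\inf_{\mathbf u}\Big(\varphi(\mathbf y(T))+\int_0^T\ell(\mathbf y,\mathbf u)\,dt,\ \max_{t\in[0,T]}\psi(\mathbf y(t))\Big),\qquad \dot{\mathbf y}=f(\mathbf y,\mathbf u),\quad \mathbf y(0)=x .$$

Hamilton-Jacobi-Bellman (HJB) methods treat multi-objective problems without assuming that the front is convex [5, 6, 11]. In [5, 6], following an idea of [1], the front is extracted from the zero level set of an auxiliary value function $w$, and one function serves all initial states. For nonconvex dynamics, [5] obtains in this way the front of the convexified problem, together with $\varepsilon$-Pareto solutions of the original one. These results locate the front, but leave two questions unanswered. What can a front look like? And how much does $w$ say about the exact front of the original problem?

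The questions are most interesting for algebraic data, where no irregularity can be hidden in the coefficients. A polynomial problem in finitely many variables has a semialgebraic front, hence one with finitely many components; see [15] for a recent algebraic method. For a system $\dot{\mathbf y}=A\mathbf y+b(\mathbf u)$ with Bolza costs linear in the state, the attainable set is compact and convex [13]. In the other direction, Łojasiewicz and Sussmann [12] found reachable sets and value functions that are not subanalytic. Fractal optimal syntheses appear in [17], and failures of differentiability for value functions of switched linear systems in [4]. These works exhibit particular irregularities. We know of no earlier result that determines the class of all fronts.

In this paper we determine that class. Pareto optimality depends only on the order in each objective, so it is natural to identify two fronts when they differ by an increasing homeomorphism of each axis. Our main result, Theorem 3.2, gives for each $k\ge2$ one switched linear system $\dot{\mathbf y}=A_{\mathbf u}\mathbf y$ with $k$ linear objectives that is universal for this equivalence. As its initial state moves along a fixed curve, it reproduces the Pareto front and the weak Pareto front of every problem with $k$ bounded continuous objectives on a nonempty complete separable metric space. For control problems it also reproduces the convexified Pareto front and the zero level set of $w$. In particular, a convexified front can be homeomorphic to a Cantor set or, for $k=3$, to a Sierpiński carpet. Moreover, with $w(x,\cdot)$ held fixed, the original front can be made any Suslin subset of the convexified front.

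The proof runs an infinite discrete process in finite time. This device is familiar for hybrid systems [2]. So are the storage of a tape in a real number [10] and the description of Suslin sets by recurrence conditions [7]. Such simulations describe only the trajectories that obey the rules. A Pareto front depends on all trajectories, and the main work is to show that breaking the rules never pays. There are two obstacles.

- After $m$ steps the process has read only $O(m)$ bits, yet it must know the front with exponentially small error. We construct a change of the objectives that makes this possible for an arbitrary set.
- Our polynomial penalty is quadratic in a small violation, while the gain could be linear. We cancel the linear term by adding weighted residuals, in the spirit of adjoint error correction [14].

Section 2 recalls Pareto optimality. Section 3 states the problem and the main theorem. Section 4 constructs the discrete process, and Section 5 the control problem that runs it. Section 6 proves the characterization of the fronts. Section 7 contains examples, and Section 8 final remarks.

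**Notations.** We write $|\cdot|$ for the maximum norm, which is used for all distances, and $\|\cdot\|$ for the Euclidean norm. We set $\mathbf 1=(1,\dots,1)$, $\mathbb R^k_+=[0,\infty)^k$ and $\mathbb R^k_{++}=(0,\infty)^k$. Inequalities between vectors, and scalar functions applied to vectors, are understood componentwise.

## 2 Pareto optimality

**Definition 2.1 (Pareto fronts).** Let $Z\subset\mathbb R^k$. The *Pareto front* $\operatorname{Min}Z$ is the set of $z\in Z$ for which no $z'\in Z$ satisfies $z'\le z$ and $z'\ne z$. The *weak Pareto front* $\operatorname{WMin}Z$ is the set of $z\in Z$ for which no $z'\in Z$ satisfies $z'<z$.

**Definition 2.2 (Change of scale).** A *change of scale* is a map $h(z)=(h_1(z_1),\dots,h_k(z_k))$, where each $h_i$ is an increasing homeomorphism of $\mathbb R$.

For a nonempty bounded set $Z$, put

$$E(Z)=\overline Z+\mathbb R^k_+,\qquad w_Z(z)=\inf_{z'\in Z}\max_i\,(z'_i-z_i).$$

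Changes of scale commute with $\operatorname{Min}$, $\operatorname{WMin}$, $E$, closure and boundary.

**Lemma 2.3.** *Let $Z,Z'\subset\mathbb R^k$ be nonempty and bounded.*

*(i) We have $\operatorname{bdry}E(Z)=\{w_Z=0\}$, and this set is a Lipschitz graph over the hyperplane $\mathbf 1^\perp$. Moreover $\operatorname{WMin}Z=Z\cap\operatorname{bdry}E(Z)$.*

*(ii) If $Z\subset Z'\subset Z\cup(Z+\mathbb R^k_{++})$, then*

$$\operatorname{Min}Z'=\operatorname{Min}Z,\quad \operatorname{WMin}Z'=\operatorname{WMin}Z,\quad \operatorname{Min}\overline{Z'}=\operatorname{Min}\overline Z,\quad w_{Z'}=w_Z .$$

*Proof.* (i) The function $w_Z$ is $1$-Lipschitz and satisfies $w_Z(z+s\mathbf 1)=w_Z(z)-s$. Also $\{w_Z\le0\}=E(Z)$ and $\{w_Z<0\}=Z+\mathbb R^k_{++}$. The assertions follow.

(ii) Every point of $Z'\setminus Z$ lies strictly above a point of $Z$. It is therefore not weakly minimal, and any point that it dominates is strictly dominated by a point of $Z$. This gives the first two identities and the last one. Finally $E(Z')=E(Z)$, and $\operatorname{Min}\overline Z=\operatorname{Min}E(Z)$. □

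A subset of $\mathbb R^k$ is a *Suslin set* (or analytic set) if it is a continuous image of a complete separable metric space. We use the following facts [9, §14]. Borel sets are Suslin, and some Suslin subsets of $[0,1]$ are not Borel. The class is stable under countable unions and intersections, and under continuous images and preimages. Every Suslin subset of $[0,1]^k$ is the projection of a $G_\delta$ subset of $[0,1]^{k+1}$.

## 3 Problem statement

Let $U$ be a nonempty compact subset of a Euclidean space, and let $\mathcal U$ be the set of measurable maps $\mathbf u:[0,T]\to U$. Consider

$$\dot{\mathbf y}=f(\mathbf y,\mathbf u),\qquad \mathbf y(0)=x\in\mathbb R^N,$$

with objectives $J_1,\dots,J_k$, each of one of the two forms

$$\varphi_i(\mathbf y(T))+\int_0^T\ell_i(\mathbf y,\mathbf u)\,dt\qquad\text{or}\qquad\max_{t\in[0,T]}\psi_i(\mathbf y(t)).$$

We assume:

**(H₁)** The functions $f$ and $\ell_i$ are continuous, and locally Lipschitz in the state uniformly in the control. Moreover $|f(x,u)|\le c_f(1+|x|)$.

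**(H₂)** The functions $\varphi_i$ and $\psi_i$ are locally Lipschitz.

Let $\mathcal Z(x)=\{J(\mathbf u):\mathbf u\in\mathcal U\}$ be the attainable set. By the Filippov-Ważewski theorem [3], the trajectories of the convexified system, augmented by the integrals of the $\ell_i$, form a compact set in which ordinary trajectories are uniformly dense. The attainable set of the convexified problem is therefore $\overline{\mathcal Z(x)}$. We write

$$\mathcal F(x)=\operatorname{Min}\mathcal Z(x),\quad \mathcal F_w(x)=\operatorname{WMin}\mathcal Z(x),\quad \mathcal F^\#(x)=\operatorname{Min}\overline{\mathcal Z(x)},\quad w(x,\cdot)=w_{\mathcal Z(x)} .$$

For one objective of each form, $\mathcal F^\#$ and $w$ are the convexified front and the auxiliary value function of [5] at time $0$. The slack variable used there can only increase the Bolza cost, and affects neither of them.

**Proposition 3.1.** *Assume (H₁) and (H₂). Then $\mathcal Z(x)$ is a nonempty bounded Suslin set.*

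*Proof.* With the $L^1$ distance, $\mathcal U$ is complete and separable. By Gronwall's lemma the trajectories stay in a compact set. On that set the data are uniformly continuous, so a second application of the lemma shows that $J$ is continuous on $\mathcal U$. □

The main result is a converse, and one system suffices for it.

**Theorem 3.2.** *Let $k\ge2$ and $T=7/2$. There exist an integer $N$, a finite set $U$, strictly lower triangular matrices $A_u\in\mathbb Q^{N\times N}$ for $u\in U$, and a polynomial curve $X:[0,1]\to\mathbb R^N$ with the following properties. Let $f(x,u)=A_ux$, and let $\psi_1,\dots,\psi_k$ be the last $k$ coordinates on $\mathbb R^N$.*

*(i) Each $\psi_i$ increases along every trajectory starting on the curve $X$. Thus*

$$J_i=\psi_i(\mathbf y(T))=\max_{t\in[0,T]}\psi_i(\mathbf y(t))$$

*is both a Bolza cost and a maximum running cost.*

*(ii) For every nonempty bounded Suslin set $Z\subset\mathbb R^k$ there are a point $x$ of the curve and a change of scale $h$, with $h$ depending only on $\overline Z$, such that*

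$$h(Z)\subset\mathcal Z(x)\subset h(Z)\cup\big(h(Z)+\mathbb R^k_{++}\big).\tag{1}$$

*Consequently,*

$$\mathcal F(x)=h(\operatorname{Min}Z),\qquad \mathcal F_w(x)=h(\operatorname{WMin}Z),\qquad \mathcal F^\#(x)=h(\operatorname{Min}\overline Z),$$

*and the zero level set of $w(x,\cdot)$ is $h(\operatorname{bdry}E(Z))$.*

From now on $k$ is fixed, and

$$I=32(k+1)4^{k+1},\qquad D=4I,\qquad p=20I,\qquad \lambda=2^{-p}.$$

Constants denoted by $C$, $c_0$, $c_1$, $K$, and those implied by $O(\cdot)$, depend only on $k$.

## 4 Auxiliary discrete system

For $r\in[-1,1]^{2k+2}$ put

$$B(r)=\prod_{i=1}^{k+1}[2r_i,\,2r_{k+1+i}],\qquad \Lambda(r)=(1-2|r_i|)_{i}.$$

The box $B(r)$ may be empty. Every nonempty open subset of $[-1,1]^{2k+2}$ is mapped onto the whole cube by an iterate of $\Lambda$. By Baire's theorem we can fix a point $r^*$ whose orbit visits every such subset infinitely often. Let $B_j=B(\Lambda^jr^*)$.

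A *state* is a vector $q=(\xi,r,\omega,b^0,\dots,b^p,a,S)$ with

$$\xi,S\in[0,1],\qquad r\in[-1,1]^{2k+2},\qquad \omega\in[0,1]^{k+1},\qquad b^l,a\in[0,1]^k .$$

We write $\omega'$ for the first $k$ coordinates of $\omega$. Let $G$ be the set of pairs of states $(q,q^+)$ for which there is a *symbol* $\sigma=(\sigma^1,\sigma^2,\sigma^3)\in\{0,1\}^3$ such that:

- **(G1)** $\xi^+=16\xi-2(\sigma^1+2\sigma^2+4\sigma^3)$, $\ r^+=\Lambda(r)$ and $\omega^+=\omega$;
- **(G2)** $a=\sum_{l=0}^p2\cdot3^{-l-1}b^l+3^{-p-1}a^+$;
- **(G3)** $b^0\le b^1+\dots+b^p+(1-\sigma^1)(b^0)^+$;
- **(G4)** if $\sigma^2=1$, then $\omega\notin\operatorname{int}B(r)$;
- **(G5)** either $S^+=2S$, or $\sigma^3=1$ and $\omega\in B(r)$.

There are $8$ symbols, $4^{k+1}$ branches of $\Lambda$, $2k+2$ alternatives in (G4) and two in (G5). So $G$ is a union of at most $I$ rational polytopes. It is important that this count does not involve $p$.

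A *run with input* $\xi^*\in[0,1]$ is a sequence $(q_j)_{j\ge0}$ with $(q_j,q_{j+1})\in G$, with all $b_j^l\in\{0,1\}^k$, and with

$$\xi_0=\xi^*,\qquad r_0=r^*,\qquad \omega_0'=a_0.\tag{2}$$

Its *value* is

$$\sum_{j\ge0}\lambda^j\sum_{l=1}^p2^{-l}b_j^l\in[0,1]^k.\tag{3}$$

Thus each step writes $p$ binary digits of each coordinate of the value. We call $b_j^0$ the *flag*. By (G2), the ternary digits of $a_0$ are twice the bits $b_0^0,\dots,b_0^p,b_1^0,\dots$, and we call $a_0$ the *code* of these bits. The constant vector $\omega$ keeps the code available for the tests (G4) and (G5).

A *$\delta$-run of length $m\ge1$* is a list of vectors $q_0,\dots,q_m$ with three properties. The equalities (2) hold up to $\delta$. For $j<m$, the pair $(q_j,q_{j+1})$ is within $\delta$ of $G$. For $j<m$, each $b_j^l$ is within $\delta$ of some $\bar b_j^l\in\{0,1\}^k$. The value of a $\delta$-run is $\sum_{j<m}\lambda^j\sum_{l=1}^p2^{-l}\bar b_j^l$.

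**Proposition 4.1.** *There is $c_0>0$ with the following property. For every nonempty bounded Suslin set $Z\subset\mathbb R^k$ there are an input $\xi^*$ and a change of scale $h$, with $h$ depending only on $\overline Z$, such that $F=E(h(Z))$ contains $\mathbf 1$ and:*

*(i) every point of $h(Z)$ is the value of a run in which all $1/S_j$ are positive integers;*

*(ii) every run with $S_j>0$ for all $j\ge1$ has its value in $h(Z)$;*

*(iii) if $\delta\le c_016^{-m}$ and $z$ is the value of a $\delta$-run of length $m$, then $z+2\lambda^m\mathbf 1\in F$.*

*Proof.* **Step 1. Normalization.** We may replace $Z$ by $\alpha Z+v$ with $\alpha>0$ and $v\in\mathbb R^k$. The boundary of $E(Z)$ is a null set by Lemma 2.3, so almost every translate of it avoids $\mathbb Q^k$. Writing $E=E(Z)$, we may therefore assume

$$\overline Z\subset(0,1)^k,\qquad \mathbb Q^k\cap\operatorname{bdry}E=\emptyset .$$

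**Step 2. The change of scale and the bits $\sigma^1_j,\sigma^2_j$.** We construct integers $0=j_0<j_1<\cdots$ and put $\lambda_n=\lambda^{j_n}$. At the same time we define a strictly increasing map $g$ with rational values on the grids $\lambda_n\mathbb Z\cap[0,1]$, starting from $g(0)=0$ and $g(1)=1$.

Suppose that $j_n$ and the values of $g$ on the $n$-th grid are known. For each grid interval $[c,c+\lambda_n]$, let $\tau_n(c,0)$ be a rational point in the middle third of $[g(c),g(c+\lambda_n)]$, and let $\tau_n(c,1)=g(c+\lambda_n)$. We apply $\tau_n$ componentwise to vectors.

A *word of stage $n$* is a choice of the bits $b_j^l$ for $j<j_n$ and $0\le l\le p$, followed by a flag $e=b^0_{j_n}$. A word determines the partial sum $c$ of (3) over $j<j_n$. It also determines a closed cube $\mathcal C$ of side $3^{-(p+1)j_n-1}$, which contains all codes beginning with this word. Distinct words of stage $n$ have disjoint cubes. Call the word *forbidden* if $\tau_n(c,e)\notin E$.

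To each forbidden word assign a step $j\ge j_n$ such that:

- $B_j$ contains the $2^{-j}$-neighborhood of $\mathcal C\times[0,1]$;
- $B_j$ misses $\mathcal C'\times[0,1]$ for the cube $\mathcal C'$ of every other word of stage $n$.

Such a step exists. Indeed, the $r$ for which $B(r)$ lies between two suitable small neighborhoods of $\mathcal C\times[0,1]$ form a set with nonempty interior, and the orbit of $r^*$ visits it infinitely often.

Choose $j_{n+1}$ larger than $j_n$ and all these steps. For $j_n\le j<j_{n+1}$, set $\sigma_j^2=1$ exactly at the assigned steps, and set $\sigma^1_j=1$ exactly at $j=j_{n+1}-1$.

The finitely many vectors $\tau_n(c,e)$ are rational. Choose $\theta_n>0$ smaller than their distances to $\operatorname{bdry}E$, and smaller than one third of the length of each interval $[g(c),g(c+\lambda_n)]$. In each grid interval put

$$g(c+\lambda_{n+1})=\tau_n(c,0).$$

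Send its other new grid points, in increasing order, to rational points of $\big(g(c+\lambda_n)-\theta_n,\ g(c+\lambda_n)\big)$. This completes the induction.

At each stage the mesh of the image grid is multiplied by at most $2/3$. Hence $g$ extends to an increasing homeomorphism of $[0,1]$, and by the identity to one of $\mathbb R$. Let $h=g^{-1}$ in each coordinate. Then $F=h(E)$ contains $\mathbf 1$, and only $\overline Z$ has been used.

Let $c$ be the lower corner of a cube of the $n$-th grid, and let $c'$ be the lower corner of one of its subcubes in the next grid. Put $e_i=0$ if $c_i'=c_i$, and $e_i=1$ otherwise. Then $g(c'+\lambda_{n+1}\mathbf 1)$ is within $\theta_n$ of $\tau_n(c,e)$, so

$$c'+\lambda_{n+1}\mathbf 1\in F\iff\tau_n(c,e)\in E.\tag{4}$$

Taking $c'=c+\lambda_{n+1}\mathbf 1$, for which $e=\mathbf 1$, we obtain

$$c+\lambda_n\mathbf 1\in F\ \Longrightarrow\ c+2\lambda_{n+1}\mathbf 1\in F.\tag{5}$$

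This is the purpose of $h$: the grid of mesh $\lambda_n$ determines $F$ up to the much smaller error $2\lambda_{n+1}$.

**Step 3. The bits $\sigma^3_j$.** The codes form a compact set, and the value (3) is a continuous function of the code. So the set $A$ of codes whose value lies in $h(Z)$ is a nonempty Suslin set. It is the projection of a $G_\delta$ set $\Gamma\subset[0,1]^{k+1}$. Write $\Gamma=\bigcap_nO_n$ with decreasing open sets $O_n\subset(-2,2)^{k+1}$.

By Whitney's decomposition [16, Ch. VI], $O_n$ is a countable union of closed cubes $\mathcal Q$ whose slight dilations $\mathcal Q^*$ lie in $O_n$ and have bounded overlap. To the pairs $(n,\mathcal Q)$ assign distinct steps $j$ with $\mathcal Q\subset B_j\subset\mathcal Q^*$. Set $\sigma_j^3=1$ exactly at these steps. A point of $O_n$ lies in at least one, and in finitely many, of the boxes associated with $n$. A point outside $O_n$ lies in none of them. Therefore

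$$\omega\in\Gamma\iff\omega\in B_j\text{ for infinitely many }j\text{ with }\sigma^3_j=1.\tag{6}$$

Finally put

$$\xi^*_j=\sum_{i\ge j}2(\sigma_i^1+2\sigma_i^2+4\sigma_i^3)\,16^{j-i-1}\in[0,1],\qquad \xi^*=\xi_0^*.$$

**Step 4. The input is read correctly.** Consider a $\delta$-run of length $m$ with $\delta\le c_016^{-m}$. For $j<m$ choose $(\hat q_j,\hat q_j^+)\in G$ within $\delta$ of $(q_j,q_{j+1})$.

If $16|\hat\xi_j-\xi_j^*|<1$, the symbol of this pair is $\sigma_j$. This is because $\hat\xi_j^+$ and $\xi^*_{j+1}$ both lie in $[0,1]$, while a different symbol would shift $\hat\xi_j^+$ by at least $2$. The error at the next step is then at most $16|\hat\xi_j-\xi_j^*|+2\delta$. By induction, if $c_0<1/3$, we have $|\hat\xi_j-\xi^*_j|\le3\cdot16^j\delta$ and all the symbols are the prescribed ones. In the same way,

$$|\hat r_j-\Lambda^jr^*|\le C2^m\delta,\qquad|\hat\omega_j'-a_0|\le Cm\delta .\tag{7}$$

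In particular, an exact run has symbols $\sigma_j$, boxes $B_j$, and constant $\omega$ with $\omega'=a_0$.

**Step 5. Proof of (i) and (ii).** Let $z\in h(Z)$, and take the $b_j^l$ with $l\ge1$ from binary expansions of its coordinates. For $j_n\le j<j_{n+1}$, let the $i$-th component of $b_j^0$ be $1$ exactly when a nonzero digit of $z_i$ is written at one of the steps $j,\dots,j_{n+1}-1$. Then (G3) holds.

Let $c$ and $c'$ be the partial sums of (3) over $j<j_n$ and $j<j_{n+1}$. The flag $b^0_{j_n}$ is the vector $e$ of (4). Since $c'+\lambda_{n+1}\mathbf 1\ge z\in F$, none of the words formed by these bits is forbidden.

The code $a_0$ belongs to $A$, so we can choose $\omega\in\Gamma$ with $\omega'=a_0$. By the choice of the boxes in Step 2, (G4) holds. Put $S_j=2^{j-j'}$, where $j'\ge j$ is the first step with $\sigma^3_{j'}=1$ and $\omega\in B_{j'}$. Such a step exists by (6), and (G5) holds. Defining $\xi_j,r_j,a_j$ by (G1) and (G2) completes the run and proves (i).

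If a run has $0<S_j\le1$ for all $j\ge1$, the second alternative of (G5) must occur infinitely often. By (6) we get $\omega\in\Gamma$, hence $a_0\in A$. This proves (ii).

**Step 6. Proof of (iii).** Choose $n$ with $j_n\le m<j_{n+1}$. Let $c'$ be the partial sum of (3) over $j<j_n$, formed with the rounded bits $\bar b_j^l$. We claim that

$$c'+\lambda_n\mathbf 1\in F.\tag{8}$$

For $n=0$ this says $\mathbf 1\in F$. Let $n\ge1$, and consider the word of stage $n-1$ formed by the rounded bits. Let $c$, $\bar e$ and $\mathcal C$ be its partial sum, its last flag and its cube.

Iterating (G2) shows that $a_0$ is within $C\delta$ of $\mathcal C$. Suppose the word were forbidden, with assigned step $j<j_n\le m$. For small $c_0$, the errors in (7) and the distance from $a_0$ to $\mathcal C$ are at most a small multiple of $2^{-m}$. Since $B_j$ has the margin $2^{-j}$, we would get $\hat\omega_j\in\operatorname{int}B(\hat r_j)$, contrary to (G4). Hence $\tau_{n-1}(c,\bar e)\in E$.

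For small $c_0$, rounding changes each side of (G3) by less than $1/2$. The rounded bits are integers, so they satisfy (G3) exactly for $j_{n-1}\le j<j_n$. At the last of these steps $\sigma^1=1$. Summing the inequalities shows that $\bar e_i=1$ implies $c_i'\ne c_i$.

Thus $\bar e\le e$, where $e$ is associated with $c,c'$ as in (4). Since $E=E+\mathbb R^k_+$, we get $\tau_{n-1}(c,e)\in E$, and (4) gives (8). By (5), $c'+2\lambda_{n+1}\mathbf 1\in F$. As $z\ge c'$ and $\lambda^m\ge\lambda_{n+1}$, assertion (iii) follows. □

## 5 Auxiliary control problem

We first express the rules by one polynomial. Repeating polytopes and inequalities if necessary, write

$$G=\bigcup_{\iota=1}^I\{L_{\iota\mu}\ge0\text{ for all }\mu\}.$$

Here the polytopes are nonempty, and the $L_{\iota\mu}$ are rational affine functions with $|L_{\iota\mu}|\le1$ on pairs of states. Append to $q$ a vector $R\in\mathbb R^k$, slack variables $\eta_\mu$, and finally a vector $\chi\in\mathbb R^2$. We keep the letter $q$ for the enlarged vector and call its dimension $d$. With $\beta(b)=b^2(3-2b)$, define

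$$\Delta(q,q^+)=\sum_{l=1}^p2^{-l}\beta(b^l)+\lambda R^+-R,$$

$$Q(q,q^+)=\prod_{\iota=1}^I\sum_\mu\big(L_{\iota\mu}(q,q^+)-\eta_\mu^2\big)^2+\sum_{l,i}(b_i^l)^2(1-b^l_i)^2+\|\Delta(q,q^+)\|^2+\|\chi\|^2 .$$

The degree of $Q$ is $D$. Every run extends to a sequence in $[-1,1]^d$ with $Q(q_j,q_{j+1})=0$. To see this, take $\chi_j=0$, take the $\eta_\mu$ to be square roots of the $L_{\iota\mu}$ for a polytope containing the pair, and take $R_j$ to be the value of the digits written from step $j$ on. Conversely, a bounded sequence satisfying (2) and $Q(q_j,q_{j+1})=0$ gives a run with value $R_0$.

The control system has three *registers* $Y_n=(s_n,y_n)\in\mathbb R\times\mathbb R^d$, with indices taken modulo $3$. Components of $y_n$ are denoted by $y_n^\xi$, $y_n^R$, and so on. The finite control set consists of the pairs $(n,v)$ with

$$n\in\mathbb Z/3,\qquad v\in\{-2,2\}^{d-2}\times\{(1,0),(0,1),(-1,-1)\}.$$

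We call $n$ the *type* of the control. Under $(n,v)$ the dynamics is

$$\dot Y_n=\dot Y_{n+1}=0,\qquad\dot Y_{n+2}=(1,v).\tag{9}$$

The initial condition is $Y(0)=0$. Every trajectory has nondecreasing $s_n$, with $s_0+s_1+s_2=t$ and $|y_n|\le2s_n$.

Put $\gamma_n=s_n-2s_{n+1}$. According to the three possible endings of $v$, let $M_v(\chi,S)$ be $\chi_2$, $\ \chi_1-\frac7{12}S$, or $\chi_1-\chi_2$. Let

$$W(s)=(\tfrac12-2s)^2(s-2)^2,\qquad \kappa^{-1}=\int_{1/4}^2W(s)\,ds .$$

Define

$$\begin{aligned}
P_{n,v}&=\gamma_n^2+(s_ns_{n+1})^D\,Q\Big(\frac{y_n}{s_n},\frac{y_{n+1}}{s_{n+1}}\Big)+M_v(y^\chi_{n+2},y_n^S)^2,\\
H(Y_n,Y_{n+1})&=2s_n^{p-6}s_{n+1}\,\Delta\Big(\frac{y_n}{s_n},\frac{y_{n+1}}{s_{n+1}}\Big),\\
V_n&=\kappa\,\gamma_{n+1}^2\gamma_{n+2}^2\,H(Y_n,Y_{n+1}).
\end{aligned}$$

These are polynomials with rational coefficients. The three terms of $P_{n,v}$ are nonnegative, and $V_n$ is homogeneous of degree $p-1$. Let $P(t)$ and $V(t)$ be their values along a trajectory, for the control in use at time $t$. The *penalty* and the *output* are

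$$\Pi=\int_0^TP\,dt+\Big[(s_0-1)^2+(s_1-\tfrac12)^2+(y_0^\xi-\xi^*)^2+\|y_0^r-r^*\|^2+\|y_0^{\omega'}-y_0^a\|^2\Big]_{t=T},$$

$$\zeta=(2-s_0(T))\,y_0^R(T)+\int_0^TV\,dt\ \in\mathbb R^k .$$

A register can move without penalty only while the other two hold consecutive states of a run. The run is read backward from $t=T$, with step $j$ at scale $2^{-j}$. The integral of $V$ vanishes when the rules are obeyed. Otherwise it cancels the first order effect of the violations.

**Lemma 5.1.** *Let $m\ge1$ and $\pi>0$, and consider a control with $\Pi\le\pi\le10^{-7}\lambda^m$. Put $\epsilon_j=2^{Dj+1}\pi^{1/3}$. There are times $T=t_0>\dots>t_m$ such that*

$$\big|2^j(s_j,s_{j+1},s_{j+2})(t_j)-(1,\tfrac12,2)\big|\le\epsilon_j\qquad(j\le m).\tag{10}$$

*With $q_j=y_j(t_j)/s_j(t_j)\in[-2,2]^d$, the following hold for $j<m$:*

*(i) $\big|2^j(s_j,s_{j+1})-(1,\frac12)\big|\le2\epsilon_j$ on $[t_{j+1},t_j]$;*

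*(ii) $Q(q_j,q_{j+1})\le C\epsilon_j^3$;*

*(iii) $\displaystyle\int_{t_{j+1}}^{t_j}V\,dt=\lambda^j\big(\Delta(q_j,q_{j+1})+O(\epsilon_j^3)\big)$.*

*Proof.* Since $p>3D$, we have $\epsilon_j\le1/100$ for $j\le m$. The terminal penalty and the identity $s_0+s_1+s_2=7/2$ at time $T$ give (10) for $j=0$.

Suppose that $t_j$ has been found, with $j<m$. Multiply time and state by $2^j$, shift the indices so that register $j$ becomes register $0$, and write $\epsilon=\epsilon_j$. The dynamics (9) is unchanged. By homogeneity, the integral of the first two terms of $P$ is now at most

$$2^{(2D+1)j}\pi\le\epsilon^3 .$$

Recall that types $0,1,2$ move registers $2,0,1$ respectively.

**Step 1. The next time.** Consider the interval of times $t\le t_j$ at which $s_2\ge\frac14+\epsilon$. On it $s_1\le\frac12+\epsilon$, so

$$|\gamma_1|=2s_2-s_1\ge s_2-\tfrac14\ge\epsilon .\tag{11}$$

Type $1$ is therefore used there for a total time at most $\epsilon^3/\epsilon^2=\epsilon$. Hence $s_0\ge1-2\epsilon$ on this interval.

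The times of type $0$ with $\frac14+\epsilon\le s_2\le\frac14+2\epsilon$ have measure $\epsilon$. At one of them $|\gamma_0|\le\epsilon$; call it $t_{j+1}$. At that time $s_1\ge\frac12-\frac32\epsilon$. Monotonicity now gives (i). It also gives (10) for $j+1$, because $4\epsilon_j\le\epsilon_{j+1}$. On $[t_{j+1},t_j]$, each of the types $1$ and $2$ is used for a total time at most $3\epsilon$.

**Step 2. Motion of the resting registers.** Put $\bar Y_0=Y_0(t_j)$ and $\bar Y_1=Y_1(t_{j+1})$. For $t\in[t_{j+1},t_j]$ let

$$\vartheta(t)=|Y_0(t)-\bar Y_0|+|Y_1(t)-\bar Y_1|.$$

We claim that

$$\vartheta\le12\epsilon,\qquad W(s_2)\,\vartheta\le C\epsilon^3.\tag{12}$$

The first bound follows from Step 1. For the second, let $s=s_2(t)$. If $s>2-8\epsilon$, then $W(s)\le C\epsilon^2$ and the first bound suffices. Suppose $s\le2-8\epsilon$. By (11), the time of type $1$ in $[t,t_j]$ is at most $\epsilon^3/(s-\frac14)^2$. On $[t_{j+1},t]$ we have

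$$|\gamma_2|\ge2-4\epsilon-s\ge(2-s)/2,$$

so the time of type $2$ there is at most $4\epsilon^3/(2-s)^2$. Registers move at speed at most $2$, and $W(s)=4(s-\frac14)^2(2-s)^2$. This proves (12).

**Step 3. The residual.** The times of type $0$ with $\frac12\le s_2\le\frac32$ have measure $1$. At one of them, the first two terms of $P$ sum to at most $\epsilon^3$. At that time $\vartheta\le C\epsilon^3$ by (12). These terms are polynomials in $(Y_0,Y_1)$, hence Lipschitz on bounded sets, so

$$(\bar s_0-2\bar s_1)^2+Q(q_j,q_{j+1})\le C\epsilon^3 .$$

This proves (ii).

Let $\rho_j$ denote the number $\bar s_0$ of step $j$, so that $2\bar s_1=\rho_{j+1}$. We have $|\rho_0-1|\le\sqrt\pi$, and $|\rho_{i+1}-\rho_i|\le C\epsilon_i^{3/2}$ for $i\le j$. The $\epsilon_i$ grow geometrically. Together with (ii), this gives

$$|\bar s_0-1|+|\bar s_1-\tfrac12|\le C\epsilon^{3/2},\qquad|\Delta(q_j,q_{j+1})|\le C\epsilon^{3/2}.\tag{13}$$

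**Step 4. The output.** Both $V_1$ and $V_2$ contain the factor $\gamma_0^2$, which is $O(\epsilon^2)$ by (i). Types $1$ and $2$ thus contribute $O(\epsilon^3)$ to the integral of $V$.

For type $0$, put $\phi=\gamma_1\gamma_2$ and $\phi_*=(\frac12-2s_2)(s_2-2)$, so that $\phi_*^2=W(s_2)$. By (12) and (13),

$$|\phi-\phi_*|\le C(\vartheta+\epsilon^{3/2})\le C\epsilon,\qquad |\phi_*|\,\vartheta=\big(W(s_2)\vartheta\cdot\vartheta\big)^{1/2}\le C\epsilon^2 .$$

It follows that

$$\phi^2\vartheta\le C\epsilon^3,\qquad|\phi^2-W(s_2)|\le C\epsilon^{3/2}.$$

By (13), the vector $\bar H=H(\bar Y_0,\bar Y_1)$ equals $\Delta(q_j,q_{j+1})+O(\epsilon^3)$ and has size $O(\epsilon^{3/2})$. Therefore

$$V_0=\kappa\phi^2\bar H+O(\phi^2\vartheta)=\kappa\,W(s_2)\,\Delta(q_j,q_{j+1})+O(\epsilon^3).$$

At times of type $0$ we have $ds_2=dt$, and $s_2$ runs from $\frac14+O(\epsilon)$ to $2+O(\epsilon)$. Since $W$ has double zeros at $\frac14$ and $2$, the integral of $\kappa W(s_2)$ over these times is $1+O(\epsilon^3)$. Undoing the scaling multiplies the integral of $V$ by $2^{-pj}=\lambda^j$. This proves (iii). □

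**Theorem 5.2.** *There is an integer $K\ge1$, depending only on $k$, such that the following hold whenever $Z,\xi^*,h,F$ are as in Proposition 4.1.*

*(i) The set of outputs $\zeta$ of the controls with $\Pi=0$ is exactly $h(Z)$.*

*(ii) Every control satisfies $\zeta+K\Pi\,\mathbf 1\in F$.*

*Proof.* (i) **Step 1.** Let $z\in h(Z)$. Take the run of Proposition 4.1(i), extended so that $Q(q_j,q_{j+1})=0$. Put $q_{-1}=0$ and $t_j=\frac72\,2^{-j}$. On $[t_{j+1},t_j]$ use controls of type $j$, with

$$Y_j=2^{-j}(1,q_j),\qquad Y_{j+1}=2^{-j-1}(1,q_{j+1}).$$

During this interval, move $Y_{j+2}$ from $2^{-j-2}(1,q_{j+2})$ to $2^{1-j}(1,q_{j-1})$.

The interval has length $\frac74\,2^{-j}$. Each coordinate of $y_{j+2}$ other than $\chi$ must move by at most $\frac94\,2^{-j}$, which the velocities $\pm2$ achieve with at most one switch. The component $\chi$ must go from $0$ to $0$. Let it travel $1/S_j$ times around the triangle with vertices

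$$(0,0),\quad(\alpha,0),\quad(\alpha,\alpha),\qquad\text{where }\alpha=\tfrac7{12}\,2^{-j}S_j .$$

This takes exactly the available time and keeps $M_v=0$.

The pieces fit together into a Lipschitz trajectory with $Y(0)=0$. Along it $\Pi=0$, $V=0$ and $\zeta=R_0=z$.

(i) **Step 2.** Conversely, let $\Pi=0$. Apply Lemma 5.1 with $m$ fixed and $\pi\to0$. By (10), the times $t_j$ tend to $\frac72\,2^{-j}$. By Lemma 5.1(i), between the limiting times $t_{j+1}$ and $t_j$ we have $s_j=2^{-j}$ and $s_{j+1}=2^{-j-1}$. So only type $j$ is used there, and $Q(q_j,q_{j+1})=0$. As $m$ is arbitrary, we obtain a run whose value is $R_0=\zeta$.

Suppose that $S_j=0$ for some $j\ge1$. The path $y^\chi_{j+2}$ vanishes at $t_{j+1}$ and at $t_j$, since $\chi_{j+2}=\chi_{j-1}=0$. Because $M_v=0$, it lies almost everywhere on the line spanned by its velocity, and the three possible lines meet only at the origin. On a maximal interval where the path is nonzero, it therefore stays on one ray and has a constant nonzero velocity. This is impossible, since it vanishes at both ends of that interval. So the path is identically zero, which is also impossible, since its velocity is nonzero.

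Hence $S_j>0$ for all $j\ge1$, and Proposition 4.1(ii) gives $\zeta\in h(Z)$.

(ii) By (i) we may assume $\pi:=\Pi>0$. Let $c_1\in(0,10^{-7}]$ be a constant to be chosen. If $\pi>c_1\lambda$, the assertion holds for large $K$, because $|\zeta|\le C$ and $\mathbf 1\in F$. Otherwise choose $m\ge1$ with

$$c_1\lambda^{m+1}<\pi\le c_1\lambda^m,$$

and apply Lemma 5.1.

By Lemma 5.1(ii), for each $j<m$ one of the $I$ factors in the first term of $Q$ is at most $C\epsilon_j^{3/I}$. For that index $\iota$, all the $L_{\iota\mu}(q_j,q_{j+1})$ are at least $-C\epsilon_j^{3/(2I)}$. Hoffman's theorem [8] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So, after dropping the appended variables, $(q_j,q_{j+1})$ is within $C\epsilon_j^{3/(2I)}$ of $G$.

The second term of $Q$ gives bits $\bar b_j^l$ with $|b_j^l-\bar b_j^l|^2\le C\epsilon_j^3$. The terminal penalty gives (2) up to $C\sqrt\pi$. We thus have a $\delta$-run of length $m$, with

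$$\delta=C\epsilon_m^{3/(2I)}\le C\big(8c_1\,2^{(3D-p)m}\big)^{1/(2I)}=C(8c_1)^{1/(2I)}\,16^{-m}.$$

Fix $c_1$ so small that $\delta\le c_016^{-m}$. The value $z$ of this $\delta$-run then satisfies $z+2\lambda^m\mathbf 1\in F$.

It remains to compare $z$ with $\zeta$. First,

$$(2-s_0(T))\,y_0^R(T)=\big(1-(1-s_0(T))^2\big)R_0=R_0+O(\pi).$$

Next, $|V(t)|\le Ct^{p-1}$ and $t_m\le4\cdot2^{-m}$, so the integral of $V$ over $[0,t_m]$ is $O(\lambda^m)$. Also $\sum_j\lambda^j\epsilon_j^3\le C\pi$, because $p>3D$. By Lemma 5.1(iii) and telescoping,

$$\begin{aligned}\zeta&=R_0+\sum_{j<m}\lambda^j\Delta(q_j,q_{j+1})+O(\pi+\lambda^m)\\&=\sum_{j<m}\lambda^j\sum_{l=1}^p2^{-l}\beta(b_j^l)+O(\pi+\lambda^m).\end{aligned}$$

The polynomial $\beta$ fixes $0$ and $1$ and has zero derivative there. Hence $\beta(b_j^l)=\bar b_j^l+O(\epsilon_j^3)$, and $\zeta=z+O(\pi+\lambda^m)$. Finally $\lambda^m<\pi/(c_1\lambda)$. For large $K$ we conclude that

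$$\zeta+K\pi\mathbf 1\ge z+2\lambda^m\mathbf 1\in F. \qquad\square$$

## 6 Characterization of the Pareto fronts

*Proof of Theorem 3.2.* For the system (9), consider the vector objective

$$\tilde J=\zeta+(K+1)\,\Pi\,\mathbf 1 .$$

By Theorem 5.2, the controls with $\Pi=0$ give exactly $h(Z)$. Those with $\Pi>0$ give points of $F+\mathbb R^k_{++}=h(Z)+\mathbb R^k_{++}$. So the attainable set of $\tilde J$ satisfies (1).

It remains to make the problem linear. Put $\theta=(\xi^*,r^*)$. The terminal part of $\tilde J_i$ is a rational polynomial $\Phi_i(Y(T),\theta)$. Differentiating it along (9), we can write

$$\tilde J_i=\Phi_i(0,\theta)+\int_0^T\ell_{i,\mathbf u(t)}(Y(t),\theta)\,dt$$

with rational polynomials $\ell_{i,u}$. Choose an integer $M$ such that all $\ell_{i,u}+M$ are positive for $|Y|\le7$ and $|\theta|\le1$. Introduce variables $\psi_i$ with

$$\dot\psi_i=\ell_{i,\mathbf u}(Y,\theta)+M,\qquad\psi_i(0)=\Phi_i(0,\theta).$$

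They are increasing, and $\psi_i(T)=\tilde J_i+MT$.

Let $\mathbf y$ consist of all monomials in $(Y,\theta)$ up to the largest degree of the $\ell_{i,u}$, listed by increasing degree, followed by $\psi_1,\dots,\psi_k$. Under a constant control, the derivative of a monomial is an integer combination of monomials of lower degree. Hence $\dot{\mathbf y}=A_{\mathbf u}\mathbf y$, with strictly lower triangular rational matrices that do not depend on $Z$. Since $r^*$ is fixed, $\mathbf y(0)$ is a polynomial function $X(\xi^*)$.

Replacing $h$ by $h+MT\mathbf 1$ gives (1). The remaining assertions follow from Lemma 2.3. □

The theorem applies in particular when $Z$ is the attainable set of another control problem, by Proposition 3.1. We now draw its topological consequences.

**Theorem 6.1.** *Consider problems with $k\ge2$ objectives satisfying (H₁) and (H₂).*

*(i) A topological space is homeomorphic to a weak Pareto front $\mathcal F_w(x)$ if and only if it is homeomorphic to a Suslin subset of $\mathbb R^{k-1}$.*

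*(ii) For $k=2$, a space is homeomorphic to a Pareto front $\mathcal F(x)$ if and only if it is homeomorphic to a Suslin subset of $\mathbb R$.*

*(iii) Every nonempty compact subset of $\mathbb R^{k-1}$ is homeomorphic to a front with $\mathcal F(x)=\mathcal F^\#(x)$.*

*All these spaces are realized by the system of Theorem 3.2.*

*Proof.* Let $A\subset\mathbb R^{k-1}$ be a nonempty Suslin set. Applying $\arctan$, we may assume that it is bounded. No two distinct points of

$$Z=\{(a,-a_1-\dots-a_{k-1}):a\in A\}$$

are comparable, so $\operatorname{Min}Z=\operatorname{WMin}Z=Z$. Theorem 3.2 then gives fronts $\mathcal F(x)=\mathcal F_w(x)$ homeomorphic to $A$. They equal $\mathcal F^\#(x)$ when $A$ is compact. Empty fronts are obtained from $Z=(0,1)^k$.

Conversely, let $E=E(\mathcal Z(x))$. By Lemma 2.3 and Proposition 3.1, $\mathcal F_w(x)$ is a Suslin subset of $\operatorname{bdry}E$, which is homeomorphic to $\mathbb R^{k-1}$.

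For $k=2$, the curve $\operatorname{bdry}E$ contains at most countably many maximal nondegenerate horizontal or vertical segments or half-lines. Let $\Sigma$ be their union. If $z\in\mathcal F_w(x)$ and $z'\le z$ is another attainable point, then $[z',z]$ is a horizontal or vertical segment of $\operatorname{bdry}E$, so $z\in\Sigma$. Each maximal segment or half-line contains at most one point of $\mathcal F(x)$. Therefore $\mathcal F(x)$ is the union of $\mathcal F_w(x)\setminus\Sigma$ and a countable set. It is thus a Suslin set. □

The next statement answers the second question of the introduction.

**Theorem 6.2.** *Consider the system of Theorem 3.2, and let $\mathcal K\subset\mathbb R^k$ be nonempty and compact. There is a change of scale $h$ such that, for every Suslin set $A\subset\operatorname{Min}\mathcal K$, some initial state $x_A$ satisfies*

$$w(x_A,\cdot)=w_{h(\mathcal K)},\qquad\mathcal F^\#(x_A)=h(\operatorname{Min}\mathcal K),\qquad\mathcal F(x_A)=h(A).$$

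*Proof.* Take $Z=A\cup(\mathcal K+(0,1)^k)$. Its closure $\mathcal K+[0,1]^k$ does not depend on $A$, so neither does the map $h$ of Theorem 3.2. We have $E(Z)=E(\mathcal K)$, which gives the first two identities. Every point of $\mathcal K+(0,1)^k$ is strictly dominated by another point of that set. No point of $A$ is dominated in $Z$, since $A\subset\operatorname{Min}\mathcal K$. Hence $\operatorname{Min}Z=A$. □

**Remark 6.3.** The change of scale cannot be omitted from Theorem 3.2, even for finite sets $Z$. Let $k=2$, and for $\theta\in[0,\frac14]^n$ let $Z_\theta=\{(i+\theta_i,-i+\theta_i):1\le i\le n\}$. Then $w_{Z_\theta}(i,-i)=\theta_i$. For any fixed problem satisfying (H₁) and (H₂), the map $x\mapsto\big(w(x,(i,-i))\big)_{i\le n}$ is locally Lipschitz on $\mathbb R^N$. Its image cannot contain $[0,\frac14]^n$ when $n>N$.

## 7 Examples

### 7.1 Two objectives

Read $J_1$ as a Bolza cost and $J_2$ as a maximum running cost. The system of Theorem 3.2 then satisfies the hypotheses of [5]. By Theorem 6.1(iii), its convexified front is a Cantor set at one initial state, and a convergent sequence together with its limit at another.

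Now take for $\mathcal K$ the segment from $(0,1)$ to $(1,0)$. Theorem 6.2 gives initial states that share the same function $w(x,\cdot)$ and the same convexified front, which is an arc. Among them, the original front can be the whole arc, the empty set, a countable dense subset of the arc, or a subset that is not Borel.

### 7.2 More objectives

For $k=3$, every nonempty compact planar set occurs up to homeomorphism as a convexified front. Examples are the Sierpiński carpet and the pseudo-arc. By the Menger-Nöbeling theorem, a nonempty compact metric space of covering dimension $n$ embeds in $\mathbb R^{2n+1}$. It therefore occurs for $k=2n+2$.

These phenomena require unboundedly many switchings. The matrices $A_u$ are nilpotent, so their exponentials are polynomial in time. If the number of switchings is bounded in advance, the attainable set and its fronts are semialgebraic.

## 8 Conclusion

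Up to increasing homeomorphisms of the objectives, the Pareto fronts of finite horizon problems satisfying (H₁) and (H₂) are exactly the Pareto fronts of nonempty bounded Suslin sets. For each number of objectives, all of them occur in one switched linear system with linear costs. Polynomial data therefore impose no restriction on the order structure or the topology of a front. The function $w(x,\cdot)$ determines the convexified front, but the original front can still be any Suslin subset of it. This explains why, without further assumptions, the information on the original problem drawn from $w(x,\cdot)$ in [5] concerns approximate Pareto solutions.

The construction uses a very large state dimension and specially chosen initial states. It does not decide what happens for generic data, or for algebraic data in low dimension.

## References

[1] A. Altarovici, O. Bokanowski, and H. Zidani. A general Hamilton-Jacobi framework for non-linear state-constrained control problems. *ESAIM: Control, Optimisation and Calculus of Variations*, 19:337–357, 2013.

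[2] E. Asarin and O. Maler. Achilles and the tortoise climbing up the arithmetical hierarchy. *Journal of Computer and System Sciences*, 57:389–398, 1998.

[3] J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, Berlin, 1984.

[4] G. O. Berger. On the differentiability of the value function of switched linear systems under arbitrary and controlled switching. arXiv:2511.20037, 2025.

[5] A. P. Chorobura and H. Zidani. Bi-objective finite horizon optimal control problems with Bolza and maximum running cost. Preprint hal-01929094v1, 2018.

[6] A. Désilles and H. Zidani. Pareto front characterization for multiobjective optimal control problems using Hamilton-Jacobi approach. *SIAM Journal on Control and Optimization*, 57:3884–3910, 2019.

[7] O. Finkel. On the topological complexity of infinitary rational relations. *RAIRO Theoretical Informatics and Applications*, 37:105–113, 2003.

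[8] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[9] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, New York, 1995.

[10] P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132:113–128, 1994.

[11] A. Kumar and A. Vladimirsky. An efficient method for multiobjective optimal control and optimal control subject to integral constraints. *Journal of Computational Mathematics*, 28:517–551, 2010.

[12] S. Łojasiewicz, Jr. and H. J. Sussmann. Some examples of reachable sets and optimal cost functions that fail to be subanalytic. *SIAM Journal on Control and Optimization*, 23:584–598, 1985.

[13] L. W. Neustadt. The existence of optimal controls in the absence of convexity conditions. *Journal of Mathematical Analysis and Applications*, 7:110–117, 1963.

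[14] N. A. Pierce and M. B. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Review*, 42:247–264, 2000.

[15] H. van Rooij, C. Vermeersch, M. Deferme, and B. De Moor. Computing the Pareto front by polynomial elimination, with an application from system identification. arXiv:2604.02806, 2026.

[16] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[17] M. I. Zelikin, L. V. Lokutsievskii, and R. Hildebrand. Typicality of chaotic fractal behavior of integral vortices in Hamiltonian systems with discontinuous right hand side. *Journal of Mathematical Sciences*, 221:1–136, 2017.
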